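# Sharp lengths of honest confidence intervals for average treatment effects with discrete confounding and unverified nuisance fits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers confidence intervals for the average treatment effect that must cover under every law with $d$ covariate categories, binary treatment and outcome, and fixed overlap. It asks how short they can be when a supplied nuisance fit happens to be accurate. The optimal expected length is determined up to constants, logarithms included, for all $n,d$ and all root-mean-square errors of the fitted propensity score, outcome regressions, and conditional effect. The first two errors enter only through their minimum, so the product rate of doubly robust estimation cannot be certified from data.

If the propensity or outcome fit is exact, the length is parametric precisely when $d=O(n^{2/3})$ and vanishes precisely when $d=o(n^{3/2})$. If only the conditional effect is exact, the frontiers are $n^{4/7}$ and $n^{7/6}$. The minimax estimation frontiers are $\sqrt n\log n$ and $n\log n$, and the customary nuisance errors of order $n^{-1/4}$ do not move the first of these. One explicit interval attains all the lengths simultaneously. The sharp length is also found on every overlap class between the fixed-overlap model and exact randomization.

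## 1 Introduction

Inference on an average treatment effect (ATE) under unconfoundedness commonly rests on a premise that is never checked. A doubly robust estimator has bias bounded by the product of two nuisance errors, and its Wald interval is justified by assuming that this product is small [Robins et al., 1994, Chernozhukov et al., 2018]. With a discrete covariate, repeated categories carry some information about those errors. This paper determines how much of the premise the data can replace.

The setting is the finite-alphabet model of Zeng et al. [2024] and CausalSmith [2026]. The latter identifies the minimax mean-squared risk as $1/n+d^2/(n\log n)^2$ for $d\lesssim n\log n$. It also shows that a centered linear estimator has risk at most $1/n+4\delta^2$, for every $d$, when all propensities lie within $\delta$ of $1/2$. Its rule for choosing between the two guarantees takes $\delta$ as known.

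Can the sample itself establish that the better guarantee applies? The centered estimator is the doubly robust estimator with every nuisance value set to $1/2$, so the same question can be asked of any nuisance fit. To make it precise, we require coverage over the whole model and evaluate length where the fit is accurate.

Let $r_\pi,r_\mu,r_\tau$ bound the root-mean-square errors of the fitted propensity, outcome regressions, and conditional effect. Theorem 1 shows that the optimal expected length is of order

$$\frac1{\sqrt n}+\min\Big\{1,\ \frac d{n\log(\mathrm en)},\ \Psi_2(r_\pi\wedge r_\mu),\ \Psi_4(r_\tau)\Big\},$$

where

$$\Psi_q(s)=\frac{d^{1-1/q}}n\Big\{\sigma+\frac{ns^2}{\ell(s)^{q-1}}\Big\}^{1/q},\qquad \sigma=\sqrt{d\wedge n},\qquad \ell(s)=\log\Big(\mathrm e+\frac{ns^2}\sigma\Big).\tag{1}$$

An accurate fit therefore permits shrinking intervals at alphabet sizes polynomially beyond those that admit a uniformly consistent estimator. Once one of the propensity and outcome fits has a given accuracy, making the other equally accurate gains at most a constant factor.

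The attaining interval corrects the fit with a Laguerre kernel, which concentrates the remaining bias on rare categories. Statistics built from the same kernel then give an upper confidence bound for that bias. Theorem 2 applies this interval to the nested overlap classes and gives the sharp length for every $\delta$, which answers the question about the centered estimator.

Section 2 discusses earlier work, and Section 3 defines the problem and the interval. Sections 4 and 5 state and interpret the theorems. The appendices contain the proofs.

## 2 Related work

Zeng et al. [2024] proved the minimax lower bound for this model and obtained faster estimation rates when effect homogeneity is assumed. CausalSmith [2026] matched their lower bound with a ratio-polynomial estimator. For black-box nuisance fits, Balakrishnan et al. [2023] and Jin and Syrgkanis [2025] show that first-order corrections are optimal over classes defined by given error bounds. In these results the favorable structure is part of the model, whereas here coverage may not depend on it. Liu et al. [2020] construct tests that can reveal excessive bias in a doubly robust estimator. An honest interval needs the opposite guarantee, an upper bound on the bias.

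Requiring coverage on a large class while measuring length on a subclass follows Low [1997] and Cai and Low [2004]. Robins and van der Vaart [2006] build confidence sets by estimating the error of a preliminary fit. The closest result in spirit is due to Lee and Barber [2021]. They use repeated covariate values to assess a supplied regression function, and show that distribution-free intervals for a conditional mean can shrink exactly when the effective support is $o(n^2)$. The idea of checking a fit on repeated categories is taken from them. Their target is the regression function at a new point, and their problem involves no confounding.

The exponents at zero error have relatives in distribution testing. For $d\ge n$, $\Psi_2(0)$ is the separation rate of closeness testing [Batu et al., 2013, Valiant, 2011, Chan et al., 2014]. The quantity $\Psi_4(0)$ is one term of the rate for conditional independence testing [Canonne et al., 2018]. Two devices are borrowed from that literature: unbiased statistics of degrees two and four, and hiding rare categories among more frequent ones. Those results do not determine the interval length. Their separation rates are never below $d^{1/4}/\sqrt n$, and their lower bounds do not require the hypotheses to have different ATEs. Tolerant versions of such tests have been characterized up to logarithmic factors [Canonne et al., 2022, Kania et al., 2025]. The lengths below show similar regimes and have no logarithmic gap.

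The lower bound uses the duality between moment matching and polynomial approximation [Lepski et al., 1999, Jiao et al., 2015, Wu and Yang, 2016]. Laguerre polynomials and Bessel functions were used to control bias in species estimation by Orlitsky et al. [2016].

## 3 Setup and assumptions

Fix $\epsilon,\alpha\in(0,1/2)$ and let $n,d\ge1$. Write $L=\log(\mathrm en)$, and keep $\sigma,\ell,\Psi_q$ as in (1). Positive constants $c,C$ may change between lines. They depend only on $\epsilon$ and $\alpha$, and in lower bounds also on the margin $\kappa$ defined below.

**Assumption 1 (Sampling).** *The observations $(X_i,A_i,Y_i)$, $i\le n$, are iid from a law $P$ on $\{1,\dots,d\}\times\{0,1\}^2$. Write $p_k=P(X=k)$, $\pi_k=P(A=1\mid X=k)$, $\mu_{ak}=E[Y\mid A=a,X=k]$, and $\tau_k=\mu_{1k}-\mu_{0k}$.*

**Assumption 2 (Overlap).** *If $p_k>0$, then $\epsilon\le\pi_k\le1-\epsilon$.*

Let $\mathcal P_{d,\epsilon}$ be the set of these laws. The target is $\tau(P)=\sum_kp_k\tau_k$, which is the ATE under consistency and conditional exchangeability.

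**Definition 1 (Cone, cell functional, and types).** *For $u=(u_{ay})\in\mathbb R_+^4$, let $|u|=\sum u_{ay}$. The overlap cone $\mathcal C_\epsilon$ consists of the $u$ with $\epsilon|u|\le u_{10}+u_{11}\le(1-\epsilon)|u|$. On it, set $\phi(0)=0$ and*

$$\phi(u)=|u|\Big(\frac{u_{11}}{u_{10}+u_{11}}-\frac{u_{01}}{u_{00}+u_{01}}\Big).$$

*A type is a vector $\theta\in\mathcal C_\epsilon$ with $|\theta|=1$.*

The conditional law of $(A,Y)$ given $X=k$ is a type $\theta_k$, and $\tau(P)=\sum_k\phi(p_k\theta_k)$.

**Definition 2 (Fit and accuracy classes).** *A fit is a deterministic array of values $\bar\pi_k\in[\epsilon,1-\epsilon]$ and $\bar\mu_{ak}\in[0,1]$. Write $\bar\tau_k=\bar\mu_{1k}-\bar\mu_{0k}$, and let $\bar\theta_k$ be the fitted type. For $\kappa>0$, the fit is $\kappa$-interior if all $\bar\pi_k\in[\epsilon+\kappa,1-\epsilon-\kappa]$ and all $\bar\mu_{ak}\in[\kappa,1-\kappa]$. Its errors are*

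$$\Delta_{\pi,k}=|\pi_k-\bar\pi_k|,\qquad \Delta_{\mu,k}=\Big\{\sum_a(\mu_{ak}-\bar\mu_{ak})^2\Big\}^{1/2},\qquad \Delta_{\tau,k}=|\tau_k-\bar\tau_k|.$$

*For $r=(r_\pi,r_\mu,r_\tau)\in[0,2]^3$, set*

$$\mathcal P(r)=\Big\{P\in\mathcal P_{d,\epsilon}:\ \sum_kp_k\Delta_{\bullet,k}^2\le r_\bullet^2\ \text{ for }\bullet\in\{\pi,\mu,\tau\}\Big\}.$$

A radius of $2$ imposes no restriction. A fit trained on independent data is covered by conditioning on those data.

**Definition 3 (Honest length).** *A possibly randomized interval $I$ is honest if $P^{\otimes n}\{\tau(P)\in I\}\ge1-\alpha$ for every $P\in\mathcal P_{d,\epsilon}$. For $\mathcal P_0\subseteq\mathcal P_{d,\epsilon}$, set*

$$\mathsf{Len}(\mathcal P_0)=\inf_{I\ \mathrm{honest}}\ \sup_{P\in\mathcal P_0}E_P|I|.$$

The interval constructed next has three ingredients. A *center* corrects the fit. A *certificate* estimates a weighted squared error that controls the center's bias. An intersection over three certificates and a resolution parameter $K$ retains the best resulting bound.

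**Definition 4 (Folds and kernel).** *Put $m=n/12$ and draw independent $M_1,\dots,M_6\sim\mathrm{Poisson}(m)$. If their sum is at most $n$, form consecutive folds of these sizes. In fold $j$ and category $k$, let $N^{(j)}_{ak}$ count the observations in arm $a$, let $R^{(j)}_{ak}$ be the sum of $Y_i-\bar\mu_{ak}$ over them, and put $N_k^{(j)}=N^{(j)}_{0k}+N^{(j)}_{1k}$. With $\mathcal L_i$ the Laguerre polynomial normalized by $\mathcal L_i(0)=1$, define, for integers $K\ge1$ and $i\ge0$,*

$$g_K(i)=\frac{1-\mathcal L_{i+1}(K)}{K(i+1)}.$$

**Definition 5 (Centers and certificates).** *Suppress $k$ on right-hand sides, and write $\bar\pi_1=\bar\pi$ and $\bar\pi_0=1-\bar\pi$. Let $G_a=g_K(N_a^{(2)})$ and $V_a=R_a^{(2)}/N_a^{(2)}$, with $0/0=0$. Define*

$$T_k^\pi=T_k^\mu=N^{(1)}\bar\tau+\sum_a(2a-1)\Big\{\frac{R_a^{(1)}}{\bar\pi_a}+\Big(N^{(1)}-\frac{N_a^{(1)}}{\bar\pi_a}\Big)V_a(1-G_a)\Big\},$$

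$$T_k^\tau=N^{(1)}\big\{\bar\tau+(V_1-V_0)(1-G_0)(1-G_1)\big\},$$

$$U_k^\pi=\prod_{j=1}^2\big(N_1^{(j)}-\bar\pi N^{(j)}\big),\qquad U_k^\mu=\sum_aR_a^{(1)}R_a^{(2)},\qquad U_k^\tau=\prod_{j=1}^2\big(R_1^{(j)}N_0^{(j)}-R_0^{(j)}N_1^{(j)}\big).$$

*Set $q=2$ for $\bullet\in\{\pi,\mu\}$ and $q=4$ for $\bullet=\tau$. The center and certificate are*

$$\widehat\tau_K^\bullet=\frac1m\sum_kT_k^\bullet,\qquad \widehat Q_K^\bullet=\sum_kU_k^\bullet\prod_{j=3}^{q+2}g_K(N_k^{(j)}).$$

**Definition 6 (Certified interval $\widehat I$).** *Put $z=2/\sqrt\alpha$, $\sigma_K=36z\,\mathrm e^{5K}\sigma$, and*

$$\widehat\rho_K^\bullet=\frac{72}{\epsilon^3m}\Big\{z\sqrt m+\sigma_K+d^{1-1/q}\big(\widehat Q_K^\bullet+\sigma_K\big)_+^{1/q}\Big\}.$$

*If $\sum_jM_j>n$, let $\widehat I=[-1,1]$. Otherwise let*

$$\widehat I=[-1,1]\cap\bigcap_{\bullet}\bigcap_{K=1}^{\lceil L\rceil}\big[\widehat\tau_K^\bullet-\widehat\rho_K^\bullet,\ \widehat\tau_K^\bullet+\widehat\rho_K^\bullet\big].$$

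*An empty intersection has length zero.*

**Computing the interval.** Only categories seen in the first fold contribute, and the kernel values follow from the three-term Laguerre recurrence. Once the data are grouped by category, evaluation takes $O(nL)$ real operations. The interval uses $d,\epsilon,\alpha$ and the fit, but no accuracy radius.

## 4 Main results

The first theorem treats an arbitrary fit. Write

$$\Psi(r)=\min\Big\{1,\ \frac d{nL},\ \Psi_2(r_\pi\wedge r_\mu),\ \Psi_4(r_\tau)\Big\}.$$

**Theorem 1 (Sharp honest length around a fit).** *The following statements hold.*

- ***(Coverage.)*** *For all $n,d\ge1$ and every fit, $\widehat I$ is honest.*
- ***(Matched length.)*** *For all $n,d\ge1$, every $\kappa$-interior fit, and every $r\in[0,2]^3$,*
$$c\{n^{-1/2}+\Psi(r)\}\le\mathsf{Len}(\mathcal P(r))\le\sup_{P\in\mathcal P(r)}E_P|\widehat I|\le C\{n^{-1/2}+\Psi(r)\}.$$
*The last inequality holds for every fit, interior or not.*
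- ***(Frontiers.)*** *As $n\to\infty$ with $\kappa$-interior fits, the conditions in the following table are necessary and sufficient.*

| Accuracy of the fit | $\mathsf{Len}=O(n^{-1/2})$ | $\mathsf{Len}\to0$ |
|---|---|---|
| unrestricted | $d=O(\sqrt n\log n)$ | $d=o(n\log n)$ |
| $r_\tau=0$, others unrestricted | $d=O(n^{4/7})$ | $d=o(n^{7/6})$ |
| $r_\pi=r_\mu=n^{-1/4}$, $r_\tau$ unrestricted | $d=O(\sqrt n\log n)$ | $d=o(n^{3/2})$ |
| $r_\pi=0$, or $r_\mu=0$, or both | $d=O(n^{2/3})$ | $d=o(n^{3/2})$ |

The lower bound holds separately for each fit and allows the competing interval to be designed for the given $r$. Adapting to all three radii at once therefore costs only a constant. The first row is the interval counterpart of the minimax theorem of CausalSmith [2026]. When every $\bar\tau_k=0$, the second row concerns laws with no effect in any category and otherwise arbitrary confounding.

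The second theorem concerns the overlap classes themselves. Their restriction on the propensity is uniform over categories, which leads to a different rate.

**Theorem 2 (Sharp honest length near randomization).** *Let $\widehat I$ use the fit $\bar\pi_k=\bar\mu_{ak}=1/2$. For $0\le\delta\le1/2-\epsilon$, put $\ell_\delta=\log(\mathrm e+\sigma\delta^2)$ and*

$$\Psi_{\mathrm{rand}}(\delta)=\min\bigg\{1,\ \frac{\sqrt{d\sigma}}n+\delta\min\Big(\frac d{n\ell_\delta},\sqrt{\frac d{n\ell_\delta}}\Big)\bigg\}.$$

*Then, for all $n,d\ge1$,*

$$c\{n^{-1/2}+\Psi_{\mathrm{rand}}(\delta)\}\le\mathsf{Len}(\mathcal P_{d,1/2-\delta})\le\sup_{P\in\mathcal P_{d,1/2-\delta}}E_P|\widehat I|\le C\{n^{-1/2}+\Psi_{\mathrm{rand}}(\delta)\}.$$

At $\delta=0$ the centered estimator has error $n^{-1/2}$ for every $d$. Theorem 2 shows that the data can confirm this accuracy exactly when $d=O(n^{2/3})$. Departures $\delta\le(d\wedge n)^{-1/4}$ from randomization leave the order of the optimal length unchanged.

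## 5 Discussion and extensions

An analyst who knows that $P\in\mathcal P(r)$ can use the doubly robust estimator, whose error is $O(n^{-1/2}+r_\pi r_\mu)$ for every $d$. Theorem 1 measures how much of that precision depends on trusting the error bounds. With $r_\pi=r_\mu=n^{-1/4}$ and $d=n$, the estimator has error $O(n^{-1/2})$, while the optimal honest length is of order $n^{-1/4}$.

Rare categories explain why the product disappears. Suppose a category has a small expected count $\lambda$, and both fits are wrong there by a constant. It can contribute order $\lambda/n$ to the bias. Its propensity and outcome errors need leave no trace except in pairs of observations, which occur with probability of order $\lambda^2$. The same rarity hides both errors, so checking the second fit does not improve the rate.

An error in the conditional effect can stay hidden until a category has been seen four times. Statistics over the other sparse categories fluctuate on the scale $\sigma$. The undetectable expected count therefore solves $d\lambda^q=\sigma$, with $q=2$ or $q=4$, and the resulting bias $d\lambda/n$ is $\Psi_q(0)$.

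When the fit is only approximately right, its permitted errors can imitate the repetition patterns of the rare categories. The lower bound makes this imitation exact through a logarithmic number of moments. This produces the second term in (1), with its power of $\ell$.

**Limitations and future work.** The constants in $\widehat I$ are explicit but too conservative for routine use, and their dependence on $\epsilon$ and $\alpha$ is not optimized. The lengths are worst-case over the covariate distribution. Knowledge of that distribution, or a lower bound on category masses, would exclude the rare categories used in the proof and may change the answer. Fits on the boundary of the parameter space are covered only by the upper bound.

# Appendices

## A Proofs and auxiliary lemmas

Lemmas 1–5 analyze the interval, and Lemmas 6–8 prove the lower bound. The classical facts (B1)–(B4) are stated in Appendix B. For a random variable, $\|\cdot\|$ is the $L^2$ norm. For a signed measure, it is the total variation norm.

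**Lemma 1 (Kernel bounds).** *Let $N\sim\mathrm{Poisson}(x)$ and $w(x)=Eg_K(N)$. Then $g_K(0)=1$, $|g_K|\le\mathrm e^K$, and*

$$\frac1{3(1+Kx)}\le w(x)\le\min\Big(1,\frac2{Kx}\Big)\le\frac3{1+Kx},\qquad Eg_K(N)^2\le\frac{6\mathrm e^{2K}}{(1+x)^2}.$$

*Proof of Lemma 1.* Since $\mathcal L_1(K)=1-K$, we have $g_K(0)=1$. For $y=Kx>0$, (B1) gives $w(x)=\{1-J_0(2\sqrt y)\}/y$. The integral in (B3), together with $t^2/2-t^4/24\le1-\cos t\le\min(t^2/2,2)$, gives

$$y-y^2/4\le1-J_0(2\sqrt y)\le\min(y,2).$$

For $y\ge1$, the decay bound in (B3) gives $1-J_0(2\sqrt y)\ge0.43$. These inequalities imply the bounds on $w$.

By (B2), $|g_K(i)|\le(1+\mathrm e^{K/2})/(i+1)\le\mathrm e^K/(i+1)$. Finally,

$$E(N+1)^{-2}\le\min\Big(1,\ E\frac2{(N+1)(N+2)}\Big)\le\min(1,2/x^2)\le\frac6{(1+x)^2}.\qquad\square$$

In Lemmas 2–4, extend the sample to an infinite iid sequence so that the folds always exist. The counts indexed by fold, category, arm, and outcome are then independent Poisson variables.

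For a fixed category, write $\lambda=mp_k$, $x_1=\lambda\pi_k$, $x_0=\lambda(1-\pi_k)$, and $v_a=\mu_{ak}-\bar\mu_{ak}$. We use $x_a\ge\epsilon\lambda$, $|v_a|\le1$, $|V_a|\le1$, and $\sum_k(mp_k\wedge1)\le\sigma^2$ throughout. Let $Q_k$ be the mean of the $k$th summand of $\widehat Q_K^\bullet$, and let $Q=\sum_kQ_k$.

**Lemma 2 (Certificate moments).** *For each $\bullet$ and $K$,*

$$\tfrac14\epsilon^2\Delta_{\bullet,k}^2\{\lambda w(\lambda)\}^q\le Q_k\le\Delta_{\bullet,k}^2\{\lambda w(\lambda)\}^q,\qquad \operatorname{sd}(\widehat Q_K^\bullet)\le36\,\mathrm e^{4K}\sigma.$$

*Proof of Lemma 2.* Independence gives $Q_k=w(\lambda)^qEU_k^\bullet$, with

$$EU_k^\pi=\lambda^2\Delta_{\pi,k}^2,\qquad EU_k^\mu=\sum_ax_a^2v_a^2,\qquad EU_k^\tau=(x_0x_1)^2\Delta_{\tau,k}^2.$$

The mean bounds follow from $\epsilon\lambda\le x_a\le\lambda$ and $x_0x_1\ge\epsilon\lambda^2/2$.

Both $|U_k^\pi|$ and $|U_k^\mu|$ are at most $N^{(1)}N^{(2)}$. Each factor of $U_k^\tau$ is at most $2N_0^{(j)}N_1^{(j)}$ in absolute value, so its second moment is at most $4x_0x_1(1+x_0)(1+x_1)\le\lambda^2(1+\lambda)^2$. Thus $E(U_k^\bullet)^2\le\{\lambda(1+\lambda)\}^q$ in all cases.

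By Lemma 1, the $k$th summand of the certificate has second moment at most

$$\{6\mathrm e^{2K}\lambda/(1+\lambda)\}^q\le36^2\mathrm e^{8K}(\lambda\wedge1).$$

Summing over the independent categories gives the bound on the standard deviation. ∎

**Lemma 3 (Bias bound).** *For each $\bullet$ and $K$,*

$$m\,|E\widehat\tau_K^\bullet-\tau(P)|\le72\epsilon^{-3}d^{1-1/q}Q^{1/q}.$$

*Proof of Lemma 3.* Condition on the arm counts of the second fold. If arm $a$ is nonempty, then $V_a$ has mean $v_a$. If it is empty, then $1-G_a=0$. Hence

$$ET_k^\pi-\lambda\tau_k=-\sum_a(2a-1)\Big(\lambda-\frac{x_a}{\bar\pi_a}\Big)v_aw(x_a),$$

$$ET_k^\tau-\lambda\tau_k=-\lambda(v_1-v_0)\big[1-\{1-w(x_0)\}\{1-w(x_1)\}\big].$$

Here $|\lambda-x_a/\bar\pi_a|\le\lambda\Delta_{\pi,k}/\epsilon$. Lemma 1 gives $0\le w\le1$ and $w(x_a)\le9w(\lambda)/\epsilon$. Since $\Delta_{\pi,k}\le1$ and $|v_a|\le1\wedge\Delta_{\mu,k}$, all three cases satisfy

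$$|ET_k^\bullet-\lambda\tau_k|\le18\epsilon^{-2}\Delta_{\bullet,k}\,\lambda w(\lambda).$$

Because $\Delta_{\bullet,k}\le2$, we have $\Delta_{\bullet,k}^q\le4\Delta_{\bullet,k}^2$. Lemma 2 then gives

$$\Delta_{\bullet,k}\lambda w(\lambda)\le(16\epsilon^{-2}Q_k)^{1/q}\le4\epsilon^{-1}Q_k^{1/q}.$$

Sum over $k$ and apply Hölder's inequality. ∎

To intersect over $K$ without losing a logarithm, the parametric part of the noise must be common to all $K$. Let $\widetilde T_k^\bullet$ be $T_k^\bullet$ with $G_0$ and $G_1$ replaced by zero. It does not depend on $K$.

**Lemma 4 (Fluctuation of the centers).** *For each $\bullet$ and $K$,*

$$\operatorname{sd}\Big(\sum_k\widetilde T_k^\bullet\Big)\le3\epsilon^{-2}\sqrt m,\qquad \operatorname{sd}\Big(\sum_k(T_k^\bullet-\widetilde T_k^\bullet)\Big)\le5\epsilon^{-2}\mathrm e^{2K}\sigma.$$

*Proof of Lemma 4.* We can write

$$\widetilde T_k^\bullet=\sum_i\psi_i+\sum_a(2a-1)Z_a(V_a-v_a),$$

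where $i$ ranges over the first-fold observations in category $k$. For $\bullet=\tau$, take $\psi_i=\tau_k$ and $Z_a=N^{(1)}$. Otherwise take

$$\psi_i=\tau_k+(2A_i-1)\frac{Y_i-\mu_{A_ik}}{\bar\pi_{A_i}},\qquad Z_a=N^{(1)}-\frac{N_a^{(1)}}{\bar\pi_a}.$$

In both cases $|\psi_i|\le\epsilon^{-2}$ and $|Z_a|\le N^{(1)}/\epsilon$. The compound Poisson sum therefore has standard deviation at most $\epsilon^{-2}\sqrt\lambda$.

Given $N_a^{(2)}=i$, the second moment of $V_a-v_a$ is at most $1/(i+1)$, including when $i=0$. Therefore

$$\|V_a-v_a\|^2\le\min(1,1/x_a)\le\frac2{1+x_a}\le\frac1{\epsilon^2(1+\lambda)}.$$

Since $\|N^{(1)}\|^2=\lambda(1+\lambda)$, independence of the folds gives $\operatorname{sd}(\widetilde T_k^\bullet)\le3\epsilon^{-2}\sqrt\lambda$.

For the remainder, $|G_0G_1|\le\frac12\mathrm e^K(|G_0|+|G_1|)$. It follows that

$$|T_k^\bullet-\widetilde T_k^\bullet|\le\epsilon^{-1}\mathrm e^KN^{(1)}(|G_0|+|G_1|).$$

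By Lemma 1, this has norm at most $2\sqrt6\,\epsilon^{-2}\mathrm e^{2K}\sqrt{\lambda\wedge1}$. Adding variances over categories proves both bounds. ∎

**Lemma 5 (Coverage and length).** *The interval $\widehat I$ is honest. For every $P\in\mathcal P_{d,\epsilon}$, each $\bullet$, and each $K\le\lceil L\rceil$,*

$$E_P|\widehat I|\le C\Big\{\frac1{\sqrt n}+\frac{S+d^{1-1/q}S^{1/q}}n\Big\},\qquad S=\mathrm e^{5K}\sigma+K^{1-q}\sum_k\Delta_{\bullet,k}^2\min(np_k,1/K).$$

*Proof of Lemma 5.* First use the extended sample. Apply Chebyshev's inequality at $z$ standard deviations to the two distinct sums $\sum_k\widetilde T_k^\bullet$. For each $K$, apply it at $z\mathrm e^K$ standard deviations to the two remainder sums and the three certificates. The total failure probability is at most

$$\frac\alpha4\Big(2+5\sum_{K\ge1}\mathrm e^{-2K}\Big)<\alpha.$$

Outside the failure event, $Q\le\widehat Q_K^\bullet+\sigma_K$ for all $\bullet$ and $K$. Lemmas 3 and 4 then give $|\widehat\tau_K^\bullet-\tau(P)|\le\widehat\rho_K^\bullet$ simultaneously.

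The length is at most $2\widehat\rho_K^\bullet$. By Lemma 2, $E(\widehat Q_K^\bullet+\sigma_K)_+\le Q+2\sigma_K$. This is at most $CS$, because $\lambda w(\lambda)\le\min(\lambda,2/K)$. Jensen's inequality gives the length bound.

The actual interval differs from the extended-sample interval only when $\sum_jM_j>n$. It then equals $[-1,1]$ and covers. That event has probability at most $2/n$ by Chebyshev's inequality, so it adds at most $4/n$ to the expected length. ∎

The lower bound starts within one category of a $\kappa$-interior fit, with $k$ suppressed. Put $h=\epsilon\kappa/5$, and let $\mathsf D_u$ denote the unit mass at $u$. Call a type $\theta$ *nearby* if $|\theta_{ay}-\bar\theta_{ay}|\le\bar\theta_{ay}$ for all $a,y$. A signed measure on types has *order $q$* if it annihilates all polynomials of degree less than $q$.

**Lemma 6 (Matched types).** *There are probability measures $\zeta^-$ and $\zeta^+$, each on finitely many nearby types, such that:*

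1. *$\zeta_2=\zeta^--\mathsf D_{\bar\theta}$ has order 2, and $\phi=\bar\tau$ on its support;*
2. *$\zeta_4=\zeta^+-\zeta^-$ has order 4;*
3. *$\int\phi\,d\zeta^+\le\bar\tau-24h^4$.*

*Proof of Lemma 6.* For $i\in\{-2,\dots,2\}$ and $b=\pm1$, put $\pi=\bar\pi+ih$. Define $\theta(i,b)$ by

$$\theta_{11}=\pi\bar\mu_1+bh(h+i\bar\pi),\qquad \theta_{01}=(1-\pi)\bar\mu_0+bh\{i(1-\bar\pi)-h\},$$

together with $\theta_{10}=\pi-\theta_{11}$ and $\theta_{00}=1-\pi-\theta_{01}$. Each entry differs from $\bar\theta_{ay}$ by at most $5h\le\bar\theta_{ay}$, and $|\pi-\bar\pi|\le\kappa$. These vectors are therefore nearby types. Bringing the two ratios in $\phi$ to a common denominator gives

$$\phi(\theta(i,b))-\bar\tau=bh^2(1-i^2)f(\bar\pi+ih),\qquad f(t)=\frac1{t(1-t)}.$$

Let $\zeta^-$ be uniform on the four types $\theta(\pm1,\pm1)$. Its mean is $\bar\theta$, and the displayed difference vanishes on its support. This proves the first assertion.

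Set

$$\zeta^+=\zeta^-+\frac1{16}\sum_{i=-2}^2(-1)^i\binom4{i+2}\mathsf D_{\theta(i,1)}.$$

The two negative weights cancel atoms of $\zeta^-$, so $\zeta^+$ is a probability measure. Since $\theta(i,1)$ is affine in $i$, the added fourth difference has order 4.

Finally, $f''\ge32$ on $(0,1)$, so

$$\int\phi\,d\zeta^+-\bar\tau=-\frac{3h^2}{16}\{f(\bar\pi-2h)-2f(\bar\pi)+f(\bar\pi+2h)\}\le-24h^4.\qquad\square$$

A perturbation of order $q$, placed at a small expected count $\lambda_*$, is visible in moments of degree $q$ and higher. The next lemma reproduces those moments through degree $K$ by a small signed measure at larger expected counts. We call this measure a *mask*.

For a signed measure $\zeta$ on types, let $\zeta[\lambda,t]$ be its image under $\theta\mapsto\lambda\{\bar\theta+t(\theta-\bar\theta)\}$. Put $\mathcal T_1=\{1\}$, and $\mathcal T_\delta=[0,\delta]$ for $0<\delta<1$. For a signed measure $\nu$ on $\mathcal C_\epsilon$, write

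$$\mathsf p_\nu(\mathbf v)=\int\mathrm e^{-|u|}\frac{u^{\mathbf v}}{\mathbf v!}\,d\nu(u),\qquad \mathbf v\in\mathbb N_0^4.$$

Let $\Gamma$ be the law of $\lambda\bar\theta$ when $\lambda$ is exponential with mean one.

**Lemma 7 (Masks).** *Let $\zeta$ have order $q\in\{2,4\}$, be supported on finitely many nearby types, and satisfy $\|\zeta\|\le2$. Let $K\ge1$ be an integer, $0<\delta\le1$, and $\lambda_*>0$. Suppose $\gamma=K\lambda_*/\delta\le1/800$. Then there is a signed measure $\xi=\int\zeta[\lambda,t]\,d\omega(\lambda,t)$, with $\omega$ carried by $(0,\infty)\times\mathcal T_\delta$, such that $\xi=0$ if $K=1$ and*

$$\int(1+|u|^2)\,d|\xi|\le C\gamma^q,\qquad \int|u|\,d|\xi|\le\frac{C\gamma^q}K,\qquad \Big|\int\phi\,d\xi\Big|\le C\gamma\lambda_*.\tag{2}$$

*Moreover, $\nu=\zeta[\lambda_*,1]-\xi$ satisfies*

$$\sum_{\mathbf v}\frac{\mathsf p_\nu(\mathbf v)^2}{\mathsf p_\Gamma(\mathbf v)}\le C\lambda_*^{2q}\mathrm e^{-2K}.\tag{3}$$

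*Proof of Lemma 7.*

**1. Construction.** Put $\lambda_-=1/(100K)$ and $\lambda_+=K/100$. Let $\mathcal F$ be the space of real polynomials $F(\lambda,t)=\sum_{j=q}^K\lambda^jf_j(t)$ with $\deg f_j\le j$. We find a signed measure $\omega$ on $\Omega=[\lambda_-,\lambda_+]\times\mathcal T_\delta$ with

$$\int F\,d\omega=F(\lambda_*,1)\quad(F\in\mathcal F),\qquad \int\lambda\,d|\omega|\le C\gamma^q/K.\tag{4}$$

If $K<q$, take $\omega=0$. Otherwise suppose that $F\in\mathcal F$ satisfies $|F|\le\lambda$ on $\Omega$.

Map $[\lambda_-,\lambda_+]$ affinely onto $[-1,1]$, sending $\lambda_-$ to $1$. A complex $\lambda$ with $|\lambda|\le\lambda_-$ goes to a point $y$ with $|y-1|\le4/(K^2-1)\le6/K^2$. Thus $|y|+|y^2-1|^{1/2}\le1+10/K$. By (B4), $|F(\lambda,t)/\lambda|\le\mathrm e^{10}$ on this disc for each $t\in\mathcal T_\delta$. Cauchy's estimate gives $|f_j(t)|\le\mathrm e^{10}\lambda_-^{1-j}$ for those $t$.

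Also $|f_j(1)|\le(4/\delta)^j\sup_{\mathcal T_\delta}|f_j|$. This is immediate when $\delta=1$ and follows from (B4) otherwise. Hence

$$|F(\lambda_*,1)|\le\mathrm e^{10}\lambda_-\sum_{j\ge q}(400\gamma)^j\le C\gamma^q/K.$$

The map $(F/\lambda)|_\Omega\mapsto F(\lambda_*,1)$ is therefore a well-defined linear functional of norm at most $C\gamma^q/K$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure of the same norm. Dividing that measure by $\lambda$ gives (4).

**2. Size.** The first two bounds in (2) follow from (4) and $\lambda_-\le\lambda\le\lambda_+$. The function $\phi$ is Lipschitz on the convex set of types, and $\zeta$ has total mass zero. Thus $|\int\phi\,d\zeta[\lambda,t]|\le C\lambda t\le C\lambda\delta$ on $\Omega$. By (4),

$$\Big|\int\phi\,d\xi\Big|\le C\delta\gamma^q/K=C\lambda_*\gamma^{q-1}\le C\gamma\lambda_*.$$

**3. Poisson mixtures.** Put $j=|\mathbf v|$ and $M(\mathbf v)=\binom j{\mathbf v}\bar\theta^{\mathbf v}$. Then $\sum_{|\mathbf v|=j}M(\mathbf v)=1$ and $\mathsf p_\Gamma(\mathbf v)=2^{-j-1}M(\mathbf v)$. With $\varrho=\mathsf D_{(\lambda_*,1)}-\omega$,

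$$\mathsf p_\nu(\mathbf v)=\int\mathrm e^{-\lambda}\frac{\lambda^j}{j!}f_{\mathbf v}(t)\,d\varrho,\qquad f_{\mathbf v}(t)=\binom j{\mathbf v}\int\{\bar\theta+t(\theta-\bar\theta)\}^{\mathbf v}d\zeta(\theta).$$

The polynomial $f_{\mathbf v}$ has degree at most $j$. Its coefficient of $t^i$ vanishes for $i<q$. Since the types are nearby, this coefficient is always at most $2\binom jiM(\mathbf v)$ in absolute value. Thus $f_{\mathbf v}=0$ for $j<q$, and $|f_{\mathbf v}(t)|\le2^{j+1}t^qM(\mathbf v)$ on $[0,1]$.

Let $j\ge q$ and $J=\max(j,K+1)$. If $j\le K$, then (4) lets us subtract from $\mathrm e^{-\lambda}$ its Taylor polynomial of degree $K-j$. The remainder is at most $\lambda^{J-j}/(J-j)!$ in absolute value. If $j>K$, the same bound holds for $\mathrm e^{-\lambda}$ itself. Since $1/\{j!(J-j)!\}\le2^J/J!$,

$$|\mathsf p_\nu(\mathbf v)|\le2^{j+1}M(\mathbf v)\frac{2^J}{J!}\int\lambda^Jt^q\,d|\varrho|.$$

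By (4) and $\lambda_*\le\lambda_+$, the integral is at most

$$\lambda_*^q\lambda_+^{J-q}+CK^{q-1}\lambda_*^q\lambda_+^{J-1}\le CK^2\lambda_*^q\lambda_+^J.$$

Now $\lambda_+^J/J!\le(\mathrm e/100)^J$, $j\le J$, and $32\mathrm e^2/10^4<\mathrm e^{-3}$. The left side of (3) is therefore at most

$$CK^4\lambda_*^{2q}\sum_{j\ge0}\mathrm e^{-3\max(j,K+1)}\le CK^5\lambda_*^{2q}\mathrm e^{-3K}\le C\lambda_*^{2q}\mathrm e^{-2K}.\qquad\square$$

The final lemma assembles the categories. In every category, split $\zeta^+-\mathsf D_{\bar\theta}$ into *components* in the same one of two ways: as the pair $\zeta_2,\zeta_4$, or as the single measure $\zeta_2+\zeta_4$, regarded as having order 2. Components are indexed by their order $q$.

**Lemma 8 (Testing bound).** *Fix a $\kappa$-interior fit, a constant $\Lambda\ge1$, and $x\in(0,1]$ with $dx\le n$. For each component, choose an integer $K_q\ge1$ and numbers $\delta_q\in(0,1]$ and $B_q\in[0,1]$ such that*

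$$K_qx\le\Lambda\delta_q,\qquad dx^q\le\Lambda\sigma\mathrm e^{K_q},\tag{5}$$

*and, whenever $K_q>1$,*

$$dx^2\ge\sigma,\qquad dK_q^{q-1}(x/\delta_q)^q\le\Lambda nB_q.\tag{6}$$

*Suppose $\mathcal P_0\subseteq\mathcal P_{d,\epsilon}$ contains every law of the following form. For each component, a set of categories of total mass at most $B_q$ has types $\bar\theta_k+t(\theta-\bar\theta_k)$, where $t\in\mathcal T_{\delta_q}$ and $\theta$ is in that component's support, both possibly varying with $k$. All remaining categories have their fitted types. Then*

$$\mathsf{Len}(\mathcal P_0)\ge c\Big(\frac1{\sqrt n}+\frac{dx}n\Big),$$

*where $c$ may also depend on $\Lambda$.*

*Proof of Lemma 8.* Let $I$ be honest.

**1. Parametric bound.** The law concentrated on category 1 with its fitted type belongs to $\mathcal P_0$. Raise its treated outcome mean by $b\kappa/\sqrt n$, where $b=(1-2\alpha)/2$. The one-observation chi-squared divergence is at most $b^2/n$, so the two sample laws are within $b$ in total variation. Under the first law, $I$ contains both ATEs with probability at least $1-2\alpha-b=b$. Its expected length is therefore at least $b^2\kappa/\sqrt n$.

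It remains to treat $dx\ge\Lambda_0\sqrt n$, for a large constant $\Lambda_0$. Since $dx\le d\wedge n$, this case has $n\ge\Lambda_0^2$, $d\ge\Lambda_0^2$, and $\sigma\ge\Lambda_0$.

**2. Priors.** Put $\eta=\{(1-2\alpha)/600\}^2$ and $\lambda_*=c_0x$. We choose $c_0$ small and then $\Lambda_0$ large. Constants $C$ below depend on neither.

By (5), $\gamma_q=K_q\lambda_*/\delta_q\le c_0\Lambda$, so Lemma 7 applies. For each $k<d$, let $\xi_q=\xi_q^+-\xi_q^-$ be the Jordan decomposition of the mask of component $q$. Define priors on $u_k\in\mathcal C_\epsilon$ by

$$\Pi_0=\frac14\Big\{\mathsf D_{\lambda_*\bar\theta}+\sum_q\xi_q^++\frac{\sigma^2}d\Gamma\Big\}+\beta\,\mathsf D_0,\qquad \Pi_1=\frac14\Big\{\zeta^+[\lambda_*,1]+\sum_q\xi_q^-+\frac{\sigma^2}d\Gamma\Big\}+\beta\,\mathsf D_0.$$

Each mask annihilates the functions $1$ and $|u|$. By (2), for small $c_0$ a common $\beta\ge0$ makes both priors probability measures. They give $|u_k|$ the same mean. Moreover, $\Pi_1-\Pi_0=\frac14\sum_q\nu_q$, with $\nu_q$ as in Lemma 7.

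Draw the $u_k$, $k<d$, independently, and fix $u_d=2n\bar\theta_d$. Put $W=\sum_k|u_k|$ and $\Phi=\sum_k\phi(u_k)$. The cell masses $u_k/W$ define a law $P_u\in\mathcal P_{d,\epsilon}$ with $\tau(P_u)=\Phi/W$.

**3. Membership and separation.** By (2) and (6), the draws from $\xi_q^\pm$ contribute at most $Cc_0^2nB_q$ to the mean of $W$. Since $W\ge2n$, Markov's inequality shows that, for small $c_0$, $P_u\in\mathcal P_0$ with probability at least $1-\eta$ under prior 0. Also $d\lambda_*\le n$ and $\sigma^2\le n$, so the common mean $\overline W$ of $W$ lies in $[2n,3n]$.

Lemma 6 and (2) give, for small $c_0$ and $d\ge2$,

$$E_0\Phi-E_1\Phi\ge\frac{d-1}4(24h^4-Cc_0)\lambda_*\ge H,\qquad H:=h^4d\lambda_*.$$

Thus the numbers $t_i=E_i\Phi/\overline W\in[-1,1]$ satisfy $t_0-t_1\ge H/(3n)$.

**4. Concentration.** Under either prior, (2) and the first condition in (6) give

$$\frac{\sum_{k<d}E|u_k|^2}{(dx)^2}\le\frac{dx^2+\sigma^2+Cd\,\mathbf 1\{\max_qK_q>1\}}{(dx)^2}\le\frac2{\Lambda_0^2}+\frac C{\Lambda_0}.$$

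Choose $\Lambda_0$ so that $\sum_{k<d}E|u_k|^2\le\eta H^2$, $d\ge2$, and $2/n\le\eta$. Under prior $i$, the variable $\Phi-t_iW$ has mean zero. Its variance is at most $4\eta H^2$, because $|\phi(u)|\le|u|$. Since $W\ge2n$, Chebyshev's inequality gives

$$\Pr\nolimits_i\{|\tau(P_u)-t_i|>H/(12n)\}\le144\eta.\tag{7}$$

**5. Indistinguishability.** Given $u$, observe independent Poisson counts with means $u_{k,ay}$. We have $\mathsf p_{\Pi_0}\ge\sigma^2\mathsf p_\Gamma/(4d)$. By (3) and (5), the categorywise chi-squared divergences sum to at most

$$C\frac{d^2}{\sigma^2}\sum_q\lambda_*^{2q}\mathrm e^{-2K_q}\le Cc_0^4\le\eta.$$

The two mixture laws of the counts are products over categories. Their total variation distance is therefore at most $\frac12(\mathrm e^\eta-1)^{1/2}\le\sqrt\eta$.

**6. Conclusion.** Given $u$, listing the counted observations in random order produces an iid sequence from $P_u$ with an independent $\mathrm{Poisson}(W)$ length. This length is below $n$ with probability at most $W/(W-n)^2\le2/n\le\eta$. Apply $I$ to the first $n$ observations, and return the empty set if there are too few. Call the result $\widetilde I$. Then $E[|\widetilde I|\mid u]\le E_{P_u}|I|$.

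By honesty and (7), under mixture $i$ the set $\widetilde I$ meets the interval $t_i\pm H/(12n)$ with probability at least $1-\alpha-145\eta$. These two intervals are at least $H/(6n)$ apart. Transfer the statement for $i=1$ to mixture 0 using step 5. Under mixture 0, the events $P_u\in\mathcal P_0$ and $|\widetilde I|\ge H/(6n)$ then hold together with probability at least

$$1-2\alpha-291\eta-\sqrt\eta\ge(1-2\alpha)/2.$$

Hence $\sup_{P\in\mathcal P_0}E_P|I|\ge(1-2\alpha)H/(12n)\ge c\,dx/n$. ∎

## B Verification note

The proofs in this paper have not been machine-checked. They use no statistical upper or lower bound from the cited literature. Apart from textbook probability and analysis, they rely on four classical facts.

- **(B1)** For $x,t\ge0$, $\sum_{i\ge0}\mathcal L_i(t)x^i/i!=\mathrm e^xJ_0(2\sqrt{tx})$, where $J_0$ is the Bessel function [Szegő, 1975, (5.1.16)].
- **(B2)** For $t\ge0$ and all $i$, $|\mathcal L_i(t)|\le\mathrm e^{t/2}$ [Szegő, 1975, (7.21.3)].
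- **(B3)** For $t>0$, $J_0(t)=\pi^{-1}\int_0^\pi\cos(t\sin\vartheta)\,d\vartheta$ and $|J_0(t)|\le\{2/(\pi t)\}^{1/2}$. For the inequality, see Szegő [1975, Theorem 7.31.2].
- **(B4)** If a polynomial $f$ has degree at most $K$ and $|f|\le1$ on $[-1,1]$, then $|f(y)|\le(|y|+|y^2-1|^{1/2})^K$ for all $y\in\mathbb C$. This follows from Bernstein's growth inequality [DeVore and Lorentz, 1993, Chapter 4].

## C Proofs of the main results

Both upper bounds use the same choice of resolution. Given $0\le y\le4n$, put $\ell=\log(\mathrm e+y)$ and $K=\lceil\ell/10\rceil$. Then

$$1\le\ell\le2L,\qquad K\le\lceil L\rceil,\qquad K\asymp\ell,\qquad \mathrm e^{5K}\le\mathrm e^5(\mathrm e+y)^{1/2}\le C(1+y/\ell^3).\tag{8}$$

In particular, suppose $\Delta_{\pi,k}\le\delta\le1$ in every category of positive mass. Put

$$\ell_\delta=\log(\mathrm e+\sigma\delta^2),\qquad M_\delta=\delta^2\min(d/\ell_\delta^2,\ n/\ell_\delta).$$

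Apply Lemma 5 with $\bullet=\pi$ and $y=\sigma\delta^2$. Since $\delta^2\sigma^2/\ell_\delta^3\le M_\delta$, we get $S\le C(\sigma+M_\delta)\le Cd$. Therefore

$$E_P|\widehat I|\le C\Big\{n^{-1/2}+\frac{\sqrt{d\sigma}+\sqrt{dM_\delta}}n\Big\}.\tag{9}$$

*Proof of Theorem 1.*

**1. Coverage.** This is the first assertion of Lemma 5.

**2. Upper bound.** We bound the expected length by each term in the minimum. Always $|\widehat I|\le2$.

Taking $\delta=1$ in (9), and using $\log^2(\mathrm e+\sigma)\le C\sigma$, gives

$$E_P|\widehat I|\le C\Big\{n^{-1/2}+\frac d{n\log(\mathrm e+\sigma)}\Big\}\le C\Big\{n^{-1/2}+\frac d{nL}\Big\}.\tag{10}$$

For the second inequality, either $d\le\sqrt n$ or $\sigma\ge n^{1/4}$.

Now let $P\in\mathcal P(r)$ and fix $\bullet$. Taking $y=nr_\bullet^2/\sigma$ in (8) gives $S\le CS_0$ in Lemma 5, where

$$S_0=\sigma+nr_\bullet^2/\ell(r_\bullet)^{q-1}.$$

If $S_0\le d$, Lemma 5 yields $E_P|\widehat I|\le C\{n^{-1/2}+\Psi_q(r_\bullet)\}$. If $S_0>d$, then $\Psi_q(r_\bullet)>d/n$, and (10) yields the same conclusion. Taking the smallest of these bounds proves the upper inequality.

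**3. Lower bound.** Put $x=n\Psi(r)/d$, $s_2=r_\pi\wedge r_\mu$, and $s_4=r_\tau$. The definition of $\Psi(r)$ gives

$$dx\le n,\qquad x\le1/L\le1,\qquad dx^q\le\sigma+ns_q^2/\ell(s_q)^{q-1}\quad(q=2,4).$$

Use the components $\zeta_2$ and $\zeta_4$, with $\delta_2=\delta_4=1$, $B_2=s_2^2/4$, and $B_4=(s_2\wedge s_4)^2/4$.

If $dx^q\le2\sigma$, take $K_q=1$. Otherwise take $K_q=\lceil\log(\mathrm e+dx^q/\sigma)\rceil$. In the latter case $dx^2>\sigma$ and $dx^q\le2ns_q^2/\ell(s_q)^{q-1}$. Consequently

$$K_q\le3\ell(s_q),\qquad K_qx\le6,\qquad dx^qK_q^{q-1}\le54ns_q^2.$$

If $K_4>1$, then $dx^2\ge dx^4>2\sigma$, so $K_4\le K_2$ and

$$dx^4K_4^3\le36\,dx^2K_2\le1944\,ns_2^2.$$

Thus (5) and (6) hold with $\Lambda=8000$.

It remains to check the class condition in Lemma 8. For each law described there, $\sum_kp_k\Delta_{\pi,k}^2$ and $\sum_kp_k\Delta_{\mu,k}^2$ are at most $2(B_2+B_4)\le s_2^2$. By Lemma 6, the effect error vanishes on the support of $\zeta_2$. Hence $\sum_kp_k\Delta_{\tau,k}^2\le4B_4\le s_4^2$. These laws all belong to $\mathcal P(r)$, and Lemma 8 proves the lower inequality.

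**4. Frontiers.** We have $\Psi_q(2)\ge\{d/(2nL)\}^{1-1/q}\ge\frac12\min\{1,d/(nL)\}$. Unrestricted radii can therefore be dropped from the minimum at a constant cost, which gives the first row.

Next, $\Psi_4(s)\ge\Psi_4(0)\ge\Psi_2(0)$, and

$$\Psi_2(0)=\begin{cases}d^{3/4}/n,&d\le n,\\ d^{1/2}/n^{3/4},&d\ge n,\end{cases}\qquad \Psi_4(0)=\begin{cases}d^{7/8}/n,&d\le n,\\ d^{3/4}/n^{7/8},&d\ge n.\end{cases}$$

These formulas give the second and fourth rows.

For the third row, $\Psi_2(0)\le\Psi_2(n^{-1/4})\le\sqrt{2d}/n^{3/4}$, which gives the vanishing frontier. Parametric length requires $d=O(n^{2/3})$, by the fourth row. In that range $\ell(n^{-1/4})\asymp L$, and

$$\sqrt n\,\Psi_2(n^{-1/4})\asymp\Big(\frac d{\sqrt nL}\Big)^{1/2},\qquad \sqrt n\,\frac d{nL}=\frac d{\sqrt nL}.$$

Hence $\sqrt n\,\Psi(r)$ is bounded exactly when $d=O(\sqrt nL)$. ∎

*Proof of Theorem 2.*

**1. Upper bound.** On $\mathcal P_{d,1/2-\delta}$, we have $\Delta_{\pi,k}\le\delta$. The claim follows from (9) and $|\widehat I|\le2$, because

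$$\frac{\sqrt{dM_\delta}}n=\delta\min\Big(\frac d{n\ell_\delta},\sqrt{\frac d{n\ell_\delta}}\Big).$$

**2. Lower bound.** The constant fit is $\kappa$-interior with $\kappa=1/2-\epsilon$. Put $x=n\Psi_{\mathrm{rand}}(\delta)/(2d)$. Then $dx\le n$ and $dx^2\le\max(\sigma,M_\delta)\le d$. Apply Lemma 8 with $\Lambda=2$ and the single component $\zeta_2+\zeta_4$.

If $dx^2\le\sigma$, take $K_2=1$, $\delta_2=1$, and $B_2=0$. Condition (5) holds, and every law described in the lemma is exactly randomized.

Otherwise $\sigma<dx^2\le M_\delta$, so $\delta>0$. Take $K_2=\lceil\ell_\delta\rceil\le2\ell_\delta$, $\delta_2=\delta$, and $B_2=1$. The definition of $M_\delta$ gives

$$K_2x\le2\delta,\qquad dx^2\le\delta^2\sigma^2\le\sigma\mathrm e^{K_2},\qquad dK_2(x/\delta)^2\le2n.$$

These inequalities and $dx^2>\sigma$ verify (5) and (6). Every type $\bar\theta+t(\theta-\bar\theta)$ with $0\le t\le\delta$ has propensity within $\delta$ of $1/2$.

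In both cases the required laws belong to $\mathcal P_{d,1/2-\delta}$, and Lemma 8 completes the proof. ∎
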